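# Stretch Thresholds on Lattices of Subgoals for Planning with ℓ∞ Clearance

Claude

*Autonomous unpublished manuscript*

## Abstract

Grid-based planners for goal-conditioned reinforcement learning (RL) come with a geometric guarantee: a path with $\ell_\infty$ clearance $\epsilon$ in a $K$-dimensional goal space can be followed on a grid with stretch $\sqrt K$. Here stretch is the factor lost in Euclidean length, up to an additive constant. We ask how far this improves when the grid is replaced by an arbitrary lattice with arbitrary straight edges. For a lattice with $m^K$ subgoals per $\epsilon$-cube, we prove that stretch $S$ requires $m\ge c_\eta K^{(1-\eta)/(2S^2)}$ for every $\eta\in(0,1)$. For fixed $S$ and growing $K$, we also locate infinitely many thresholds. The optimal $m$ is $\Theta(\sqrt K)$ for $1<S<\sqrt2$, and $\Theta(K^{1/(2k)})$ for $k<S^2<k+\frac1{k+1}$ and every integer $k\ge2$. The cubic grid attains these bounds. In contrast, just below each of $\sqrt3,\sqrt4,\dots$, we construct lattices that need $K^{\Omega(K)}$ times fewer subgoals than any axis-parallel cubic grid.

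## 1. Introduction

A long-horizon task becomes easier when it is divided into subgoals. Graph-based RL finds such a division by computing a shortest path in a graph over the goal space (Eysenbach et al., 2019). The placement of the nodes determines both the size of the graph and the length of the paths it offers.

Yoon et al. (2024) proposed BEAG, which places the nodes on an adaptively refined cubic grid. Their analysis considers a path of length $l$ whose $\ell_\infty$ neighborhood of radius $\epsilon$ is reachable. It shows that a grid of interval $\delta\le\epsilon$ has a path in this neighborhood of length at most $(\lceil l/\delta\rceil+1)\delta\sqrt K$. They point to a trade-off between path length and the number of nodes, and they support the choice of a grid by an experiment against random nodes.

This leaves two questions. First, the factor $\sqrt K$ in the bound does not decrease with $\delta$, so the number of nodes needed for a given factor is unknown. Second, the cubic grid is a poor lattice for Euclidean packing and covering in high dimension, so another lattice might do much better.

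We address both questions with lower bounds that hold for every lattice. The difficulty is that a general lattice has no useful coordinates and may be very dense in some directions. Our key idea is to describe it by a distribution of logarithmic resolutions, read from its Voronoi cell. The squared stretch is then bounded below by the expected number of steps that a random walk with this step distribution needs to cross all length scales between $1$ and $\sqrt K$.

The contributions are the following, where a lattice of resolution $m$ has $m^K$ nodes per $\epsilon$-cube:

- We prove that every lattice of stretch $S$ has resolution at least $c_\eta K^{(1-\eta)/(2S^2)}$, whatever edges are used. In particular, no lattice with $e^{O(K)}$ nodes per cube has stretch $o(\sqrt{\log K})$.
- We determine the optimal resolution up to a constant factor for each fixed $S$ in an explicit interval above $\sqrt k$, for every integer $k\ge1$. The cubic grid is optimal there, and the optimum drops from $K^{1/2}$ to $K^{1/4}$ at $S=\sqrt2$.
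- We construct lattices whose resolution is smaller than that of the grid by a power of $K$, for $S$ just below $\sqrt{k+1}$, every $k\ge2$, and large $K$.

## 2. Related works

**Path length on grids** Worst-case ratios between grid paths and true shortest paths have been studied in the plane (Kramm et al., 2018; Bailey et al., 2021) and in three dimensions (Nash et al., 2010). Along straight lines, the question is how well the available steps cover all directions. Related questions arise in approximating the Euclidean norm (Barni et al., 1995) and for vectors over finite alphabets (Zadeh & Constantinides, 2026). A classical hard direction spreads equal energy over blocks of coordinates of geometrically growing size. We adapt it for cubic grids. That argument needs a product structure, which general lattices lack.

**Sample sets for roadmaps** Tsao et al. (2020) obtain constant stretch from Euclidean coverings, and Panasoff & Solovey (2025) compare the lattices $\mathbb Z^K$, $D_K^*$ and $A_K^*$ for this purpose. Both use Euclidean clearance. Their upper bounds carry over to our setting at resolution $\Theta(\sqrt K)$. We show that, for lattices and $\ell_\infty$ clearance, this resolution is necessary below stretch $\sqrt2$ and unnecessary above it. The lower bound of Tsao et al. concerns the existence of a path and does not depend on the stretch.

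**Geometric and probabilistic tools** Our lower bound rests on the regular M-ellipsoid of Pisier (1989). M-ellipsoids were used in lattice algorithms by Dadush et al. (2011). Sorting the directions of a lattice by density is analogous to the canonical filtration used by Regev & Stephens-Davidowitz (2017). Lemma A.3 uses the level-one inequality and random restrictions from Boolean analysis (O'Donnell, 2014). Our construction combines a standard dyadic stopping time, power-of-two update periods as in inventory scheduling (Roundy, 1985), and restricted isometries (Baraniuk et al., 2008).

## 3. Preliminaries

**Problem formulation** Let $K\ge2$, and let $|\cdot|$ denote the Euclidean norm. Following Yoon et al. (2024), the $\epsilon$-covering of a continuous path $f:[0,T]\to\mathbb R^K$ is

$$C(f,\epsilon)=\bigcup_{t}\{g:\|g-f(t)\|_\infty\le\epsilon\}.$$

All lattices have full rank. The *resolution* of a lattice $\Lambda$ is $m(\Lambda)=\epsilon(\det\Lambda)^{-1/K}$. A *cubic grid* is a lattice $\delta\mathbb Z^K$, and its resolution is $\epsilon/\delta$.

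**Definition 3.1.** A *$\Lambda$-path for $f$* is a polygonal path from $f(0)$ to $f(T)$ that lies in $C(f,\epsilon)$ and has all interior vertices in $\Lambda$. The *stretch* $S(\Lambda)\in[1,\infty]$ is the infimum of those $S$ for which there is a constant $A$ such that every $f$ of finite length $l$ has a $\Lambda$-path of length at most $Sl+A$.

The constant $A$ may depend on $\Lambda$ and $S$, and any two nodes may be joined. Both allowances strengthen the lower bounds. We write

$$m_{\rm lat}(K,S)=\inf\{m(\Lambda):S(\Lambda)\le S\},$$

and $m_{\rm grid}(K,S)$ for the same infimum over cubic grids. By scaling, neither depends on $\epsilon$.

**Previous guarantee** Lemma B.1 of Yoon et al. (2024), which underlies their Theorem 5.4, gives $S(\delta\mathbb Z^K)\le\sqrt K$ for $\delta\le\epsilon$. The nodes of an adaptive grid with minimum interval $\delta$ lie in a translate of $\delta\mathbb Z^K$. Hence lower bounds on $m_{\rm grid}$ also show how deeply such a grid must be refined in the worst case.

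## 4. Proposed construction

We describe three procedures: (i) dividing time separately for each coordinate; (ii) updating the coordinates at $r$ different rates; and (iii) refining the grid along a random subspace. The first two produce paths on a cubic grid, and the third produces a better lattice. Here we scale so that $\epsilon=4$.

**Dividing time for each coordinate** Let $J$ be the least integer with $4^J\ge K$. Parametrize $f$ by arc length and extend it as a constant to $[0,T]$, where $T\le l+2^J$ is a positive multiple of $2^J$. Consider the dyadic intervals $I=[n2^j,(n+1)2^j]\subset[0,T]$ with $0\le j\le J$. Call $I$ *good* for coordinate $i$ if

$$|I|\int_I (f_i')^2\le1,$$

and *bad* otherwise. Unit intervals are good, and so are dyadic subintervals of good intervals. The maximal good intervals partition $[0,T]$, and we call them the *pieces* of coordinate $i$.

Fix $\omega\in(0,1]$. At each endpoint of a piece of coordinate $i$, let $g_i$ be a multiple of $\omega$ nearest to $f_i$. Extend $g_i$ affinely on each piece.

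**Updating at $r$ rates** Fix powers of two $1=\tau_0\le\dots\le\tau_r=2^J$. The *class* of a piece $I$ is the largest $a\le r-1$ with $\tau_a\le|I|$. Define $g^a$ by $g^a(0)=0$, with $(g_i^a)'=g_i'$ on the class-$a$ pieces of coordinate $i$ and $(g_i^a)'=0$ elsewhere. Write $\lfloor n\rfloor_a=\tau_a\lfloor n/\tau_a\rfloor$. The subgoals are

$$v_n=g(0)+\sum_{a=0}^{r-1}g^a(\lfloor n\rfloor_a),\qquad n=0,\dots,T. \tag{1}$$

They lie on the grid of interval $\delta=\omega/\max_a(\tau_{a+1}/\tau_a)$. Moving the $r$ classes separately costs a factor of at most $\sqrt r$ in length.

**Refining along a random subspace** For a sign matrix $A\in\{\pm1\}^{d\times K}$, let

$$\Lambda_A=\delta\mathbb Z^K+\delta K^{-2}A^\top\mathbb Z^d. \tag{2}$$

This lattice is very dense along the row space of $A$. Part of the motion of class 1 can therefore be made during the frequent updates of class 0, which shortens the path. For $r\ge3$ and suitable periods, the velocity of class 1 is sparse, so it always has a substantial component in a random row space.

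## 5. Theoretical analysis

We show that (i) *every lattice obeys a trade-off between stretch and resolution*, (ii) *the grid is optimal just above each $\sqrt k$*, and (iii) *it is not optimal just below $\sqrt3,\sqrt4,\dots$* The lower bounds are proved in Appendix A and the upper bounds in Appendix B.

**Theorem 5.1.** *For every $\eta\in(0,1)$ there is $c_\eta>0$ such that, for all $K\ge2$, all $S\ge1$ and all integers $k\ge1$,*

$$m_{\rm lat}(K,S)\ge c_\eta K^{(1-\eta)/(2S^2)}\qquad\text{and}\qquad m_{\rm grid}\big(K,(1+\eta)\sqrt k\big)\le\frac{48}{\eta}K^{1/(2k)}.$$

Thus constant stretch on a lattice requires $K^{\Omega(K)}$ nodes per $\epsilon$-cube. The two bounds also give a sharp constant. If $m\to\infty$ and $m=K^{o(1)}$, the best stretch among lattices of resolution at most $m$ is

$$(1+o(1))\sqrt{\frac{\ln K}{2\ln m}},$$

and a cubic grid attains it.

For fixed $S$, the loss of $\eta$ in the exponent can be removed on explicit intervals. Let $\gamma_1=1$ and $\gamma_k=1/(k+1)$ for $k\ge2$.

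**Theorem 5.2.** *Fix an integer $k\ge1$ and $S>1$, and let $K\to\infty$.*

*(i) If $k<S^2<k+1$, then $m_{\rm grid}(K,S)=\Theta(K^{1/(2k)})$.*

*(ii) If $k<S^2<k+\gamma_k$, then $m_{\rm lat}(K,S)=\Theta(K^{1/(2k)})$.*

*The implied constants depend only on $S$.*

For $k\ge2$, the second statement cannot be extended to the whole interval of the first.

**Theorem 5.3.** *For every integer $k\ge2$ and every $\beta>\frac1{2(k+1)}$, there is $S\in(\sqrt k,\sqrt{k+1})$ such that $m_{\rm lat}(K,S)\le K^\beta$ for all sufficiently large $K$.*

For $\beta<\frac1{2k}$, the saving over the best cubic grid is a factor $K^{\Omega(K)}$ in the number of nodes. Table 1 lists the first cases.

Table 1: **Resolution needed for stretch $S$.**

| $S^2$ | Cubic grid | Best lattice |
|---|---|---|
| $(1,2)$ | $\Theta(K^{1/2})$ | $\Theta(K^{1/2})$ |
| $(2,7/3)$ | $\Theta(K^{1/4})$ | $\Theta(K^{1/4})$ |
| approaching $3$ from below | $\Theta(K^{1/4})$ | exponent tends to $1/6$ |
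| $(3,13/4)$ | $\Theta(K^{1/6})$ | $\Theta(K^{1/6})$ |

## 6. Conclusion

We have bounded how far the path-length guarantee of BEAG can be improved by changing the interval, the edges, or the lattice. With longer edges, the cubic grid is optimal among lattices, up to a constant factor in resolution, on infinitely many intervals of stretch. Between these intervals, refinement along a random subspace can do polynomially better in resolution.

**Limitation** We do not determine the optimal exponent for $k+\gamma_k\le S^2<k+1$, or at $S=1$ and $S=\sqrt2$ exactly. A constant factor in resolution is an exponential factor in the number of nodes, and our constants are too large to be informative for $K=2,3$. The results concern $\ell_\infty$ clearance and paths long enough to absorb an additive constant. Finally, they do not bound the number of nodes in sets that are not lattices, such as locally refined grids.

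## A. Proofs of lower bounds

This appendix does not use the notation of Section 4. We set $\epsilon=1$ and $H=\frac12\ln K$, and fix a lattice $\Lambda$ of resolution $m$ and finite stretch. Its Voronoi cell

$$V=\{v:\langle x,v\rangle\le|x|^2/2\ \text{ for all }x\in\Lambda\}$$

is a symmetric convex body of volume $m^{-K}$. A maximum over an empty set is $0$. We use two published results.

**Regular M-ellipsoid** (Pisier, 1989). There is an absolute constant $C_0$ such that every symmetric convex body $V\subset\mathbb R^K$ admits a centered ellipsoid $\mathcal E_0$ with the following property. For all $s\ge1$, the set $\mathcal E_0$ is covered by at most $e^{C_0K/s}$ translates of $sV$, and $V$ is covered by at most $e^{C_0K/s}$ translates of $s\mathcal E_0$.

**Convex Poincaré inequality** (Boucheron et al., 2013, Theorem 3.17). A convex function of independent $[-1,1]$-valued variables that is $L$-Lipschitz in the Euclidean norm has variance at most $4L^2$.

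We first reduce paths to directions. Let

$$\nu_R(y)=\max\{\langle x,y\rangle/|x|:\ x\in\Lambda,\ 0<\|x\|_\infty\le R\}.$$

**Lemma A.1.** *For $\eta\in(0,1]$, $R=48/\eta$ and all $y\in\mathbb R^K$, we have $|y|\le(1+2\eta)S(\Lambda)\nu_R(y)$. Moreover, $|v|\le48\sqrt K$ for all $v\in V$.*

*Proof.* Assume $|y|=1$. Since $\nu_R$ is even and the first two coordinates can exchange roles, assume $y_1\ge|y_2|$. Let $\psi(t)=\operatorname{dist}(\eta t,14\mathbb Z)$ and

$$f(t)=ty+\eta te_1+\psi(t)e_2,\qquad 0\le t\le T.$$

We claim that every segment in $C(f,1)$ has $\ell_\infty$ length at most $R$.

Define the linear functions $\hat t(p)=p_1/(y_1+\eta)$ and $\hat\psi(p)=p_2-y_2\hat t(p)$. If $\|p-f(t)\|_\infty\le1$, then $|\hat t(p)-t|\le1/(y_1+\eta)$. It follows that $|\hat\psi(p)-\psi(\hat t(p))|\le3$.

Suppose $\hat t$ varies by at least $21/\eta$ along a segment in $C(f,1)$. Then it passes three consecutive multiples of $7/\eta$, where $\psi$ takes the values $(0,7,0)$ or $(7,0,7)$. But the middle value of $\hat\psi$ is the mean of the outer two, which gives $7\le6$, a contradiction. So the endpoints of the segment correspond to times less than $23/\eta$ apart. Since $\|f'\|_\infty\le2$, its $\ell_\infty$ length is at most $46/\eta+2\le R$.

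In a $\Lambda$-path for $f$ of length $l'$, all segments but the first and last are lattice vectors. Hence

$$T-7\le\langle f(T)-f(0),y\rangle\le2R\sqrt K+\nu_R(y)\,l'.$$

The length of $f$ is at most $(1+2\eta)T$, so letting $T\to\infty$ gives the first statement.

For the second, take $\eta=1$ and $T$ large, and translate $f$ to start at $v$. The first interior vertex of a $\Lambda$-path is within $\ell_\infty$ distance $48$ of $v$, while $0$ is a nearest lattice point to $v$. □

**Lemma A.2.** *There are an orthonormal basis $u_1,\dots,u_K$ and numbers $\xi_1,\dots,\xi_K\ge\xi_0\ge0$ such that:*

*(i) $\frac1K\sum_{i=1}^K\xi_i\le\ln m+C_1$ for an absolute constant $C_1$;*

*(ii) $V$ contains a vector $z$ with $|z|=e^{H-\xi_0}$;*

*(iii) for $s\ge1$, the ellipsoid $\mathcal E$ with semi-axes $e^{H-\xi_i}u_i$ is covered by at most $e^{C_0K/s}$ translates of $sV$.*

*Proof.* Let $a_iu_i$ be the semi-axes of $\mathcal E_0$, and let $\rho=\min(\sqrt K,\max_{v\in V}|v|)$. Define $e^{H-\xi_0}=\rho$ and $e^{H-\xi_i}=\min(a_i,\rho)$. Then (ii) holds by convexity, and (iii) holds because $\mathcal E\subset\mathcal E_0$.

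By Lemma A.1, $V$ lies in a ball of radius $48\rho$. So $\mathcal E_0$ is covered by $e^{C_0K}$ such balls. Projecting onto the span of the $u_i$ with $a_i>\rho$ and comparing volumes gives

$$\prod_i\frac{a_i}{\min(a_i,\rho)}\le(48e^{C_0})^K.$$

Covering $V$ by translates of $\mathcal E_0$ gives $m^{-K}\le e^{C_0K}(2\pi e/K)^{K/2}\prod_ia_i$. Together these give (i), with $C_1=2C_0+\ln(48\sqrt{2\pi e})$. □

Let $\xi$ be the random variable $\xi_i$ with $i$ uniform in $\{1,\dots,K\}$. For $t\in\mathbb R$, let $P_t$ be the orthogonal projection onto the span of the $u_i$ with $\xi_i\le t$.

For $p\in[0,H]$, a *random vector of scale $p$* has independent coordinates. Each equals $e^{-p}$ or $-e^{-p}$ with probability $e^{2p}/(2K)$ each, and $0$ otherwise. Such a vector $y$ is centered and satisfies

$$\mathbb E\,yy^\top=I/K,\qquad \mathbb E\|y\|_1=e^p,\qquad\operatorname{Var}\|y\|_1\le1. \tag{3}$$

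The next lemma says that short lattice vectors are nearly orthogonal to the part of $y$ in the coarse directions.

**Lemma A.3.** *Let $y$ have scale $p$, let $r>0$, and suppose $\Delta=p-t-\ln r\ge0$. Then, for an absolute constant $C_2$,*

$$\mathbb E\max_{x\in\Lambda,\ 0<|x|\le r}\frac{\langle x,P_ty\rangle}{|x|}\le C_2e^{-\Delta/3}.$$

*Proof.* Let $s=e^{2\Delta/3}$, and let $\sigma$ be uniform on $\{\pm1\}^K$. We always have $e^{-t}P_t\sigma\in\mathcal E$. By Lemma A.2(iii), we can partition $\{\pm1\}^K$ into at most $e^{C_0K/s}$ parts, each mapped by $e^{-t}P_t$ into one translate of $sV$. Let $\mu(\sigma)$ be the mean of the part containing $\sigma$. By convexity and symmetry, $e^{-t}P_t(\sigma-\mu)\in2sV$. Thus

$$\langle x,P_t(\sigma-\mu)\rangle\le se^t|x|^2\qquad\text{for all }x\in\Lambda. \tag{4}$$

If a part has probability $\theta$ and mean $\bar\mu$, Jensen's inequality gives

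$$\theta e^{|\bar\mu|^2}\le\mathbb Ee^{\langle\bar\mu,\sigma\rangle}\le e^{|\bar\mu|^2/2}.$$

So $|\bar\mu|^2\le2\ln(1/\theta)$. Hence $\mathbb E|\mu|^2$ is at most twice the entropy of the partition, and $\mathbb E|\mu|^2\le2C_0K/s$.

Let $\Omega$ contain each coordinate independently with probability $e^{2p}/K$. Let $\sigma'$ and $\mu'$ be the conditional expectations of $\sigma$ and $\mu$ given $\Omega$ and $(\sigma_i)_{i\in\Omega}$. Then $e^{-p}\sigma'$ has the law of $y$. The Fourier–Walsh expansion of $\mu$ has no constant term, and $\mu'$ keeps exactly the terms supported in $\Omega$. By Parseval's identity,

$$\mathbb E|\mu'|^2\le\frac{e^{2p}}K\,\mathbb E|\mu|^2\le\frac{2C_0e^{2p}}s.$$

Taking conditional expectations in (4), we see that the maximum in the lemma is at most $se^{-\Delta}+e^{-p}|\mu'|$. Its expectation is at most $(1+\sqrt{2C_0})e^{-\Delta/3}$. □

**Lemma A.4.** *For every $\eta\in(0,1)$ there is $b\ge1$, depending only on $\eta$, with the following property. Let $\lambda\in\{0,\eta\}$, and let $\zeta_1,\zeta_2,\dots$ be independent copies of $\zeta=(\xi+2b)/(1-\lambda)$. Put*

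$$h=H-\xi_0-3b,\qquad U=\sum_{n\ge0}\mathbb P(\zeta_1+\dots+\zeta_n\le h).$$

*Let $U'=U$ if $\lambda=\eta$, and $U'=\min(U,1/\eta)$ if $\lambda=0$. Then $S(\Lambda)^2\ge(1-\eta)(1+U')$.*

*Proof.* If $h<0$, then $U=0$ and the claim is trivial. Assume $h\ge0$, and set

$$R=480/\eta,\qquad N=\lceil10/\eta\rceil,\qquad B=N+1,\qquad M=\lfloor NU'\rfloor.$$

Below, $o(1)$ denotes a quantity that tends to $0$ as $b\to\infty$ with $\eta$ fixed, uniformly in $K$ and $\Lambda$.

*Step 1: choosing the scales.* Let $Z_n=h+b-\zeta_1-\dots-\zeta_n$. Let $w$ be the sum over $n\ge0$ of the laws of $Z_n$, restricted to $[b,h+b]$. Its total mass is $U$. Put $F(u)=\mathbb P(0\le u<\zeta)$. For every real $q$,

$$\int F(p-q)\,dw(p)\le\sum_n\mathbb P(Z_n\ge q>Z_{n+1})\le1.$$

For $j=1,\dots,M$, let $p_j$ be the least $p$ with $w([b,p])\ge j/N$. Any interval $I$ contains at most $Nw(I)+1$ of the $p_j$, counted with multiplicity. Applying this to $I=[q,q+\zeta)$ and averaging over $\zeta$ gives

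$$\sum_jF(p_j-q)\le B\qquad\text{for all real }q. \tag{5}$$

The quantity $\Gamma=\sup_{q\in\mathbb R}\sum_je^{-\lambda|p_j-q|/3}$ is bounded in terms of $\eta$ alone. Indeed, if $\lambda=0$, then $\Gamma=M\le N/\eta$. If $\lambda=\eta$, we use that $F=1$ on $[0,1]$. By (5), every unit interval contains at most $B$ of the $p_j$, so $\Gamma\le2B/(1-e^{-\eta/3})$. Since $p_j\ge b$, we also have

$$\sum_je^{-p_j}\le\Gamma e^{-b}=o(1). \tag{6}$$

*Step 2: the hard direction.* Let $y_1,\dots,y_M$ be independent random vectors of scales $p_1,\dots,p_M$, and put

$$y=\sqrt B\,\frac z{|z|}+\sum_jy_j.$$

By (3), $\mathbb E|y|^2=B+M$. The convex Poincaré inequality gives $\operatorname{Var}|y|\le4\sum_je^{-2p_j}=o(1)$. Hence

$$\mathbb E|y|\ge\sqrt{B+M}-o(1). \tag{7}$$

*Step 3: steps of a given length.* Divide the vectors $x\in\Lambda$ with $0<\|x\|_\infty\le R$ into shells. Shell $0$ has $|x|\le e^b$. For an integer $q\ge1$, shell $q$ has $e^{q+b-1}<|x|\le e^{q+b}$. On shell $q$ we have $\langle x,y\rangle/|x|\le X_q+Y_q+c_q$, where

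$$X_q=\max_{x\in\text{shell }q}\frac{\langle x,\sum_{p_j\ge q}y_j\rangle}{|x|},\qquad Y_q=Re^{1-q-b}\sum_{p_j<q}\|y_j\|_1,\qquad c_q=\sqrt B\min\Big(1,\frac{e^{q+b}}{|z|}\Big).$$

The term $Y_q$ uses $\|x\|_\infty\le R$, and its sum is empty for $q=0$. The term $c_q$ uses $\langle x,z\rangle\le|x|^2/2$.

By (3), $\mathbb EY_q\le Re^{1-b}\Gamma=o(1)$.

For $p_j\ge q$, put $t_j=(1-\lambda)(p_j-q)-2b$ and split $y_j=(I-P_{t_j})y_j+P_{t_j}y_j$. The first parts are independent and centered. So (3) and (5) give

$$\mathbb E\Big|\sum_{p_j\ge q}(I-P_{t_j})y_j\Big|^2=\sum_{p_j\ge q}\mathbb P(\xi>t_j)=\sum_jF(p_j-q)\le B.$$

Lemma A.3 applies to each second part, with $r=e^{q+b}$ and $\Delta=b+\lambda(p_j-q)$. Therefore

$$\mathbb EX_q\le\sqrt B+C_2\Gamma e^{-b/3}=\sqrt B+o(1).$$

If $q\le h+b$, then $c_q\le\sqrt Be^{-b}$. If $q>h+b$, then $X_q=0$ and $c_q\le\sqrt B$. In both cases $\mathbb E(X_q+Y_q+c_q)\le\sqrt B+o(1)$, uniformly in $q$.

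*Step 4: all shells at once.* The convex Poincaré inequality and (6) give

$$\sum_{q\ge0}\operatorname{Var}X_q\le4\sum_j(p_j+1)e^{-2p_j}\le4\sum_je^{-p_j}=o(1).$$

Likewise, (3) and (6) give

$$\sum_{q\ge0}\operatorname{Var}Y_q\le R^2\sum_j\sum_{q>p_j}e^{-2q}\le2R^2\sum_je^{-2p_j}=o(1).$$

We have $\mathbb E\max_q|X_q-\mathbb EX_q|\le(\sum_q\operatorname{Var}X_q)^{1/2}$, and the same holds for $Y_q$. Thus

$$\mathbb E\,\nu_R(y)\le\sqrt B+o(1). \tag{8}$$

Apply Lemma A.1 with $\eta/10$ in place of $\eta$, and take expectations. By (7), (8) and $B+M\ge N(1+U')$,

$$S(\Lambda)^2\ge\frac{1-o(1)}{(1+\eta/5)^2}\cdot\frac N{N+1}(1+U')\ge(1-o(1))\Big(1-\frac\eta2\Big)(1+U').$$

A sufficiently large $b$ proves the lemma. □

**Proof of the lower bound in Theorem 5.1**

*Proof.* Use Lemma A.4 with $\lambda=\eta$. The number $U$ is the expected index of the first partial sum that exceeds $h$, so Wald's identity gives $U\ge h/\mathbb E\zeta$. Since $\mathbb E\zeta\ge\xi_0+2b$, we get $1+U\ge(H-b)/\mathbb E\zeta$. By Lemma A.2(i) and $S(\Lambda)\ge1$,

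$$\ln m+C_1+2b\ge(1-\eta)\mathbb E\zeta\ge\frac{(1-\eta)^2(H-b)}{S(\Lambda)^2}\ge\frac{(1-2\eta)H}{S(\Lambda)^2}-b.$$

Replace $\eta$ by $\eta/2$ and exponentiate. □

**Proof of the lower bounds in Theorem 5.2**

*Proof of (ii).* Let $S(\Lambda)\le S$. Choose $\eta\le1/(k+1)$ with $(1-\eta)(k+\gamma_k)>S^2$. Lemma A.4 with $\lambda=0$ then forces

$$U<k-1+\gamma_k. \tag{9}$$

Let $L=\mathbb E\zeta\le\ln m+C_1+2b$. It suffices to show that $kL>H-b$, so suppose otherwise. Put $\zeta_0=\xi_0+2b$, a lower bound for $\zeta$, and $D=L-\zeta_0\ge0$. Then

$$h\ge kL-\zeta_0=(k-1)L+D=(k-1)\zeta_0+kD.$$

Each of the following cases contradicts (9).

- If $k=1$ or $D=0$, the partial sums of index $0,\dots,k-1$ are all at most $h$. So $U\ge k$.
- If $k\ge2$ and $D\ge L/(k+1)$, Wald's identity gives $U\ge h/L\ge k-1+\gamma_k$.
- If $k\ge2$ and $0<D<L/(k+1)$, then $kD<\zeta_0$. Let $Z=\sum_{n=1}^{k-1}(\zeta_n-\zeta_0)$. For $1\le i\le k$, the partial sum of index $k-i$ is at most $(k-i)\zeta_0+Z$. It exceeds $h$ only if $Z>(i-1)\zeta_0+kD\ge ikD$. This happens for at most $Z/(kD)$ values of $i$. Since $\mathbb EZ=(k-1)D$, we get $U\ge k-\frac{k-1}k>k-1+\gamma_k$. □

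*Proof of (i).* Let $\Lambda=m^{-1}\mathbb Z^K$ have stretch at most $S$, and let $K\ge k+1$. Choose $\eta\in(0,1]$ with $(1+2\eta)S<\sqrt{k+1}$. Put $R=48/\eta$ and $Q=\lfloor(K/(k+1))^{1/k}\rfloor$. Let $y_0,\dots,y_k$ be the indicator vectors of disjoint sets of $Q^0,\dots,Q^k$ coordinates, normalized to unit length.

Every $x\in\Lambda$ satisfies $\|x\|_1\le m|x|^2$. So if $0<\|x\|_\infty\le R$, then

$$\frac{|\langle x,y_j\rangle|}{|x|}\le\min\Big(1,\ \frac{RQ^{j/2}}{|x|},\ \frac{m|x|}{Q^{j/2}}\Big).$$

The product of any two of these $k+1$ ratios is at most $Rm/\sqrt Q$. Hence all but the largest are at most $(Rm/\sqrt Q)^{1/2}$. Lemma A.1, applied to $\sum_jy_j$, gives

$$\sqrt{k+1}\le(1+2\eta)S\Big(1+k\big(Rm/\sqrt Q\big)^{1/2}\Big).$$

Therefore $m=\Omega(\sqrt Q)=\Omega(K^{1/(2k)})$. □

## B. Proofs of upper bounds

We return to the notation of Section 4, with $\epsilon=4$.

**Lemma B.1.** *(i) For $0\le j\le J$ and almost every time, at most $4^j$ coordinates are in pieces shorter than $2^j$.*

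*(ii) On a piece $I$ of coordinate $i$ we have $|g_i'|\le2/|I|$. Moreover, $\int_0^T|g'|\le(1+3\omega)T$.*

*(iii) Every $v_n$ lies in $\delta\mathbb Z^K$. For $n<T$, both $v_n$ and $v_{n+1}$ are within $\ell_\infty$ distance $2$ of $f(n)$.*

*Proof.* Write $E_i(I)=\int_I(f_i')^2$, so that $\sum_iE_i(I)\le|I|$.

(i) The dyadic interval $P$ of length $2^j$ containing the given time is bad for each such coordinate. Each of them has $E_i(P)>2^{-j}$, while the total is at most $2^j$.

(ii) By Cauchy–Schwarz, $f_i$ varies by at most $1$ on a piece. This gives the first claim.

For the second, we show by induction on length that every interval $P$ that is bad for $i$ satisfies

$$\sum_{\text{pieces }I\subset P}\frac1{|I|}\le6E_i(P)-\frac2{|P|}.$$

If both halves of $P$ are good, the sum is $4/|P|$, and $E_i(P)>1/|P|$. If exactly one half is bad, the sum is at most $6E_i(P)-4/|P|+2/|P|$. If both are bad, it is at most $6E_i(P)-8/|P|$.

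The pieces of length $2^J$ contribute at most $KT/4^J\le T$. So the sum of $1/|I|$ over all pieces of all coordinates is at most $7T$. On a piece, $g_i'$ differs from the average of $f_i'$ by at most $\omega/|I|$. Hence $\|g'\|_{L^2}\le\sqrt T+\omega\sqrt{7T}$, and Cauchy–Schwarz gives the claim.

(iii) A dyadic interval of length $\tau_a$ either lies in one piece of coordinate $i$ or is a union of shorter pieces. In both cases $(g_i^a)'$ is constant on it. The increment of $g_i^a$ over it is either $0$ or a multiple of $\omega\tau_a/|I|$ for a piece with $\tau_a\le|I|\le\tau_{a+1}$. This is a multiple of $\delta$, so $v_n\in\delta\mathbb Z^K$.

Let $I\supset[n,n+1]$ be a piece of coordinate $i$, of class $a$. For $a'\ne a$, the function $g_i^{a'}$ is constant on $I$ and on the dyadic interval of length $\tau_{a'}$ containing $[n,n+1]$. So for $n'\in\{n,n+1\}$, the $i$-th coordinate of $v_{n'}$ equals $g_i(\lfloor n'\rfloor_a)$. Since $\lfloor n'\rfloor_a\in I$, this value is within $1+\omega/2$ of $f_i(n)$. □

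**Proof of the upper bounds in Theorems 5.1 and 5.2**

*Proof.* Take $r=k$, $\tau_a=2^{\lfloor aJ/k\rfloor}$ and $\omega=\eta/3$. Since $2^J<2\sqrt K$, the resolution is

$$\frac4\delta\le\frac4\omega2^{\lceil J/k\rceil}\le\frac{48}\eta K^{1/(2k)}.$$

By Lemma B.1(iii) and the convexity of cubes, $(f(0),v_0,\dots,v_T,f(T))$ is a $\delta\mathbb Z^K$-path for $f$. Its two end segments have total length at most $\sqrt K$. The vectors $(g^a)'$ have disjoint supports and sum to $g'$. So the remaining length is at most

$$\sum_a\int_0^T|(g^a)'|\le\sqrt k\int_0^T|g'|\le(1+\eta)\sqrt k\,(l+2^J).$$

This proves the bound in Theorem 5.1. For Theorem 5.2, choose $\eta$ with $(1+\eta)\sqrt k\le S$. □

**Proof of Theorem 5.3**

*Proof.* We may assume $\beta\le1/2$. Let $r=k+1\ge3$, choose $\beta_0\in(\frac1{2r},\beta)$, and put

$$\beta_1=\frac{1/2-\beta_0}{r-1},\qquad\alpha=\frac{\beta-\beta_0}3,\qquad\kappa=\frac{\sqrt r-\sqrt{r-1}}3.$$

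Then $0<\beta_1<\frac1{2r}\le\frac16$. Throughout, $K$ is sufficiently large. Let $\tau$ be the power of two in $[K^{\beta_1},2K^{\beta_1})$, and take $\tau_a=\tau^a$ for $a<r$. All ratios $\tau_{a+1}/\tau_a$ then lie in $[1,2K^{\beta_0}]$.

*The lattice.* Let $d=\lfloor\alpha K\rfloor$, let $A$ be a uniformly random $d\times K$ sign matrix, and put $G=A^\top A/d$. The diagonal entries of $G$ equal $1$. For fixed $\alpha$ and $\kappa$, the following hold with probability tending to one, where $C$ depends only on $\alpha$:

- The operator norm of $G$ is at most $C$ (Vershynin, 2018, Theorem 4.4.5).
- All off-diagonal entries of $G$ are at most $C\sqrt{\ln K/K}$ in absolute value (Hoeffding's inequality and a union bound).
- Every principal submatrix of $G-I$ of order at most $K^{2/3}$ has operator norm at most $\kappa^2/4$ (Baraniuk et al., 2008, Theorem 5.2).

Fix such an $A$. Put $\theta=1/(2C)\le1/2$ and $W=\theta G$, so that $0\preceq W\preceq I/2$.

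The group $\Lambda_A$ in (2) lies between $\delta\mathbb Z^K$ and $\delta K^{-2}\mathbb Z^K$, so it is a lattice. Its quotient by $\delta\mathbb Z^K$ is generated by $d$ elements of order at most $K^2$. Thus, for any fixed $\omega$,

$$m(\Lambda_A)\le\frac4\delta K^{2\alpha}\le\frac8\omega K^{\beta_0+2\alpha}\le K^\beta.$$

*The path.* Let $D_n=g^1(n)-g^1(\lfloor n\rfloor_1)$. The vector $WD_n$ lies in the range of $A^\top$. Rounding its coefficients to $\delta K^{-2}\mathbb Z^d$ moves it by $O(1/K)$ in Euclidean norm. So there is $v_n'\in\Lambda_A$ within distance $O(1/K)$ of $v_n+WD_n$.

Pieces of class 1 have lengths in $[\tau,\tau^2)$. Lemma B.1(i) and (ii) therefore give $\|D_n\|_\infty\le2$ and

$$\|D_n\|_1\le\sum_{\tau\le2^j<\tau^2}4^{j+1}\cdot\frac{2\tau}{2^j}\le8\tau^3.$$

Since $3\beta_1<1/2$,

$$\|WD_n\|_\infty\le\theta\Big(2+8C\tau^3\sqrt{\ln K/K}\Big)\le1+o(1).$$

By Lemma B.1(iii), both $v_n'$ and $v_{n+1}'$ are within $\ell_\infty$ distance $4$ of $f(n)$. As $D_0=D_T=0$, we may take $v_0'=v_0$ and $v_T'=v_T$. Hence $(f(0),v_0',\dots,v_T',f(T))$ is a $\Lambda_A$-path for $f$.

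*Its length.* From (1),

$$v_n+WD_n=g(0)+(g^0+Wg^1)(n)+(I-W)g^1(\lfloor n\rfloor_1)+\sum_{a\ge2}g^a(\lfloor n\rfloor_a).$$

Write $x=(g^0)'$ and $y=(g^1)'$. The length of the path is at most $\sqrt K+O(T/K)+\int_0^T\Phi$, where

$$\Phi=|x+Wy|+|y-Wy|+\sum_{a\ge2}|(g^a)'|.$$

At times when $|y|\le\kappa|g'|$,

$$\Phi\le\sqrt{r-1}\,|g'|+\tfrac32|y|\le\tfrac12\big(\sqrt{r-1}+\sqrt r\big)|g'|.$$

Now suppose $|y|>\kappa|g'|$. The supports of $x$ and $y$ are disjoint, and by Lemma B.1(i) their union has at most $\tau^4\le K^{2/3}$ elements. We use $2|Wy|^2\le\langle y,Wy\rangle$ and then the third property of $G$. The squares of the $r$ terms of $\Phi$ sum to at most

$$|g'|^2+2\langle x,Wy\rangle-\langle y,Wy\rangle\le|g'|^2-\theta|y|^2+\frac{\theta\kappa^2}4\big(2|x||y|+|y|^2\big)\le\Big(1-\frac{\theta\kappa^2}2\Big)|g'|^2.$$

By Cauchy–Schwarz, $\Phi\le\sqrt{r(1-\theta\kappa^2/2)}\,|g'|$.

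In both cases $\Phi\le S_0|g'|$ for a constant $S_0<\sqrt r$ that is independent of $K$ and $\omega$. Lemma B.1(ii) now gives

$$S(\Lambda_A)\le(1+3\omega)S_0+O(1/K).$$

Choose $S$ strictly between $\max(S_0,\sqrt k)$ and $\sqrt{k+1}$, and then choose $\omega$ with $(1+3\omega)S_0<S$. For large $K$, we have $S(\Lambda_A)\le S$ and $m(\Lambda_A)\le K^\beta$. □
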